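# Beating a Black Box Before Learning Its Error: Second-Order Minimax Risk and the Value of Unlabeled Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a fixed predictor has $L_2$ error $\delta$ and a $\beta$-Hölder residual on $[0,1]^d$, and put $K=\delta^{-d/\beta}$. Zhou (2026) showed that leaving it unchanged is minimax optimal up to constants until about $K/\delta^2$ labels are available. We ask how much the predictor can be improved before that point. With $n$ labels among $m$ inputs from an arbitrary unknown distribution, the minimax risk is
$$\delta^2-\Theta\big(\min\{\delta^2,\ n\delta^4/K,\ nm\delta^4/K^2\}\big),$$
provided $\beta<d/2$ or $m\delta^2\ge\log^2(1/\delta)$. For every $\beta$ and $d$, improvement with harm probability at most $\alpha$ becomes possible exactly when this gain reaches order $\log(1/\alpha)/n$. This is a second phase transition, polynomially earlier than the known one. For $\beta<d/4$, unlabeled inputs move it by a further polynomial factor. If the learner may choose which inputs to label, we determine the label complexity up to logarithms. With a large enough pool, its exponent does not depend on $d$.

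## 1 Introduction

The user of a pretrained predictor $f_0$ often has many inputs from the target task and few labels. Zhou (2026) models this by assuming that the residual $f^*-f_0$ is $\beta$-Hölder with norm at most $\delta$. If the design density is bounded above and below, the minimax risk has order $\min\{\delta^2,n^{-2\beta/(2\beta+d)}\}$. The range $\delta\ll\delta_c(n)=n^{-\beta/(2\beta+d)}$ is called prior-dominated, and is interpreted there as a range in which labels cannot improve on $f_0$.

A bound that holds up to constants cannot settle that interpretation, because $f_0$ itself has risk $\delta^2$. The relevant quantity is the *difference* between $\delta^2$ and the minimax risk. We determine its order, and we determine when a learner can collect it while rarely causing negative transfer.

We make three contributions. First, we prove matching bounds on this difference with no assumption on the design. The optimal estimator is one preconditioned gradient step from zero. Second, we find the threshold for safe improvement up to constants, jointly in the number of labels, the number of inputs and the harm probability. Third, we find the threshold up to logarithms when the learner chooses which inputs to label. Table 1 lists the resulting label complexities.

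**Table 1.** Order of the number of labels needed when $d>4\beta$, for a fixed harm probability. The last two rows omit logarithms.

| Goal and resources | Labels | $\beta=1,\ d=20$ |
|---|---|---|
| Remove a constant fraction of the error | $K\delta^{-2}$ | $\delta^{-22}$ |
| Improve safely, no unlabeled inputs | $K^{2/3}\delta^{-4/3}$ | $\delta^{-44/3}$ |
| Improve safely, at least $K$ inputs | $K^{1/2}\delta^{-2}$ | $\delta^{-12}$ |
| Improve safely, labels chosen among $K$ inputs | $\delta^{-4}$ | $\delta^{-4}$ |
| Improve safely, labels chosen among $K\delta^{-2}$ inputs | $\delta^{-2}$ | $\delta^{-2}$ |

## 2 Related Work

**Correcting black boxes.** Zhou (2026), Li and Zhang (2026) and Kwon and Ham (2026) study the order of the risk after correction. Such bounds do not resolve the lower-order gain studied here. Our notion of safety follows high-confidence policy improvement (Thomas et al., 2015). Gaining a small advantage from few samples is the subject of weak learning (Goldman et al., 1995), which Kothari and Livni (2018) connect to refutation.

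**Nonparametric and discrete testing.** The rate $n^{-2\beta/(4\beta+d)}$ is the classical detection rate for regular designs (Guerre and Lavergne, 2002; Ingster and Sapatinas, 2009). The contrast between $K^{2/3}$ and $K^{1/2}$ is known from closeness testing of discrete distributions (Batu et al., 2013; Chan et al., 2014). So are its versions for unequal samples (Bhattacharya and Valiant, 2015) and high confidence (Diakonikolas et al., 2021). We borrow from that literature the idea of hiding light cells among heavy ones. Those results concern tests on a finite alphabet. Here the procedure must output a better function, for any smoothness and any design.

**Preconditioning and aggregation.** Hagrass et al. (2024) use a regularized inverse covariance in kernel two-sample tests. Our control of that matrix uses the exchangeability argument of Mourtada and Rosasco (2022). Deploying a midpoint to exploit the curvature of squared loss comes from aggregation theory (Audibert, 2007; Kanade et al., 2024).

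**Unlabeled data and chosen labels.** Improved regression rates from unlabeled data usually rest on a link between the design and the target (Lafferty and Wasserman, 2007; see also Göpfert et al., 2019). We assume no such link. Choosing where to label does not improve Hölder estimation rates (Castro et al., 2005). Our pool model is that of active testing (Balcan et al., 2012), and we divide labels across scales by Levin's work-investment strategy (see Goldreich, 2017).

**Summary.** To our knowledge, neither the second-order risk nor the distribution-free thresholds for safe improvement were previously known.

## 3 Problem Setup

The inputs $X_1,\dots,X_m$ are i.i.d. from an unknown distribution $P$ on $[0,1]^d$. Their labels are $Y_i=f_0(X_i)+r(X_i)+\varepsilon_i$, with independent noise $\varepsilon_i\sim\mathcal N(0,\sigma^2)$. The learner sees all inputs and the first $n$ labels, where $3\le n\le m$. Since $f_0$ can be queried, we work with $Z_i=Y_i-f_0(X_i)$.

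We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(P)$. A procedure, possibly randomized, outputs a bounded correction $\hat g$ and predicts $f_0+\hat g$. The *gain* of a correction $g$ is
$$\Delta(g)=\|r\|^2-\|g-r\|^2=2\langle g,r\rangle-\|g\|^2 .$$
Negative transfer is the event $\Delta(\hat g)<0$.

**Definition 3.1 (Residual class).** $\mathcal H$ is the set of functions $r$ with $|r|\le B$ whose derivatives of order at most $\lceil\beta\rceil-1$ are bounded by $L$, and whose derivatives of that order are $(\beta-\lceil\beta\rceil+1)$-Hölder with constant $L$.

Put $V=\sigma^2+B^2$, $K=K(\delta)=\delta^{-d/\beta}$, and
$$G_{n,m}(\delta)=\min\Big\{\delta^2,\ \frac{n\delta^4}{K},\ \frac{nm\delta^4}{K^2}\Big\}.$$
We write $G_{n,\infty}$ for the minimum of the first two terms.

## 4 Method

### 4.1 The One-Step Residual Estimator

Split the data into $k=\lfloor n/3\rfloor$ training pairs, $k$ validation pairs, and the remaining $q=m-2k$ inputs. Fix a guess $\theta$ for $\|r\|$. Let $\phi$ be the multiscale piecewise-polynomial feature map of Lemma A.1, on the whole cube and at accuracy $\theta$. Define
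$$W=q\Big(I+\sum_{\text{remaining}}\phi(X_i)\phi(X_i)^\top\Big)^{-1},\qquad \hat\mu=\frac1k\sum_{\text{training}}Z_i\phi(X_i),\qquad u=\phi^\top W\hat\mu. \tag{1}$$
The training loss has gradient $-2\hat\mu$ at zero, so $u$ is a preconditioned descent direction. The step size is
$$t=c_0\kappa\min\{1,k\theta^2/D\}, \tag{2}$$
where $\kappa=\min\{1,m/K(\theta)\}$, $D=\min\{m,K(\theta)\}$, and $c_0$ is a small constant. Let $g_\theta$ be $tu$ clipped to $[-B,B]$.

On the validation block, define
$$\hat\Delta(g)=\frac1k\sum\big[Z_i^2-(Z_i-g(X_i))^2\big],\qquad \mathrm{LCB}_\ell(g)=\frac{\hat\Delta(g)}2-\frac{18V\ell}{k}.$$

**Algorithm 1 (Safe one-step correction).**

1. Let $\theta_0$ solve $nG_{n,m}(\theta_0)=C_1\log(1/\alpha)$, where $C_1$ is a large constant.
2. For each $i\ge0$ with $\theta_i=2^i\theta_0\le\delta_0$, compute the score $\mathrm{LCB}_{\ell_i}(g_{\theta_i})$. Here $\ell_i=\log(2^{i+1}/\alpha)$ and $\delta_0$ is the constant of Section 5.1.
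3. If no score is positive, output $f_0$. Otherwise output $f_0+g_{\theta_i}/2$ for the index with the highest score.

### 4.2 Why a Margin and a Half Step?

A plain holdout comparison accepts $g$ when $\hat\Delta(g)>0$. If $r=0$ and $g$ is small, it accepts a harmful correction about half the time, so a margin is needed. The noise in $\hat\Delta(g)$ has order $\|g\|/\sqrt k$. Halving gives $\Delta(g/2)=\Delta(g)/2+\|g\|^2/4$, and the extra term absorbs this noise up to a margin of order $1/k$.

## 5 Theoretical Analysis

### 5.1 Assumptions and Definitions

The design is arbitrary unless we call it *regular*, meaning that it has a density between known constants $0<\underline p\le\bar p<\infty$. Regularity is the design assumption of Zhou (2026).

Constants $c,C,\delta_0>0$ depend only on $(\beta,L,B,d,\sigma)$, and also on $(\underline p,\bar p)$ in the regular case. Throughout, $0<\delta\le\delta_0$.

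**Definition 5.1 (Minimax risk).**
$$R_{n,m}(\delta)=\inf_{\hat g}\ \sup_P\ \sup_{r\in\mathcal H,\ \|r\|\le\delta}\mathbb E\|\hat g-r\|^2.$$
The risk $R^{\rm reg}_{n,m}(\delta)$ is defined in the same way, with $P$ restricted to regular designs.

**Definition 5.2 (Safety).** A procedure is *$\alpha$-safe* if $\Pr(\Delta(\hat g)<0)\le\alpha$ for every $P$ and every measurable $r$ with $|r|\le B$.

Smoothness may thus be used to obtain a gain, but safety must hold without it.

### 5.2 Minimax Lower Bounds

**Theorem 5.3 (Lower bound).**
$$R_{n,m}(\delta)\ge\delta^2-C\,G_{n,m}(\delta),\qquad R^{\rm reg}_{n,m}(\delta)\ge\delta^2-C\,G_{n,\infty}(\delta).$$

*Proof in Appendix B.1.*

### 5.3 Upper Bounds

**Theorem 5.4 (Upper bound).** We have $R^{\rm reg}_{n,m}(\delta)\le\delta^2-c\,G_{n,\infty}(\delta)$. If $\beta<d/2$ or $m\delta^2\ge\log^2(1/\delta)$, then also
$$R_{n,m}(\delta)\le\delta^2-c\,G_{n,m}(\delta).$$

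*Proof in Appendix B.2.*

**Implication.** In the prior-dominated regime with a regular design, each label lowers the risk by order $\delta^{4+d/\beta}$. For arbitrary designs, this value is multiplied by $\min\{1,m/K\}$. The worth of a label therefore grows linearly with the number of inputs until there are $K$ of them.

### 5.4 The Threshold for Safe Improvement

**Theorem 5.5 (Safe improvement).** Let $0<\alpha\le1/20$.

**(a)** Algorithm 1, which does not use $\delta$, is $\alpha$-safe. If $nG_{n,m}(\delta)\ge C\log(1/\alpha)$, then for every $P$ and every $r\in\mathcal H$ with $\|r\|\ge\delta$,
$$\Pr\big(\Delta(\hat g)\ge c\,G_{n,m}(\delta)\big)\ge0.9 .$$

**(b)** If $nG_{n,m}(\delta)\le c\log(1/\alpha)$, then every $\alpha$-safe procedure has an instance $(P,r)$, with $r\in\mathcal H$ and $\|r\|\ge\delta$, on which $\Pr(\|\hat g\|=0)\ge1/2$.

If a gain is required only for regular designs, both parts hold with $G_{n,\infty}$, using the variant of the estimator in Lemma A.4(b).

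*Proof in Appendix B.3.*

With $\ell=\log(1/\alpha)$, the transition is at
$$\delta_s\asymp\max\Big\{\Big(\frac\ell n\Big)^{1/2},\ \Big(\frac\ell{n^2}\Big)^{\frac\beta{4\beta+d}},\ \Big(\frac\ell{n^2m}\Big)^{\frac\beta{4\beta+2d}}\Big\}.$$
For fixed $\alpha$, this is polynomially smaller than $\delta_c(n)$. When $\beta<d/4$, it equals $n^{-3\beta/(4\beta+2d)}$ without unlabeled inputs. It falls to $n^{-2\beta/(4\beta+d)}$ once $m\gtrsim n^{2d/(4\beta+d)}$.

### 5.5 Choosing Which Inputs to Label

Now let the learner inspect all $m$ inputs and uncover any $n$ of their labels, one at a time.

**Theorem 5.6 (Chosen labels).** Fix $\alpha\in(0,1/20]$, and let the constants also depend on $\alpha$. Put
$$n^\star=\frac1{G_{m,m}(\delta)}=\max\Big\{\frac1{\delta^2},\ \frac K{m\delta^4},\ \frac{K^2}{m^2\delta^4}\Big\}.$$

**(a)** If $m\ge n\ge Cn^\star\log^4(1/\delta)$, there is an $\alpha$-safe procedure with $\Pr(\Delta(\hat g)>0)\ge0.85$ for every $P$ and every $r\in\mathcal H$ with $\|r\|\ge\delta$. It chooses all its labels before seeing any of them.

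**(b)** If $n\le cn^\star/\log(1/\delta)$, the conclusion of Theorem 5.5(b) holds, even for adaptive choices.

*Proof in Appendix B.4.*

### 5.6 Proof Intuition

Picture $K$ cells of mass $1/K$, each with residual $\pm\delta$. One label moves the posterior mean of its cell by about $\delta^2$, which gains $\delta^4/K$. If the design is unknown, a cell seen once may just as well have mass $1/m$ and residual zero. A needless update there costs $K/m$ times more. The step, and with it the gain, must shrink by the factor $m/K$.

For $\beta>1$ there is a further obstacle. Cellwise constants approximate too poorly, local polynomial covariances can be arbitrarily ill-conditioned, and most cells contain no data. We avoid estimating these covariances. A multiscale representation has bounded features and a small coefficient norm, and then the unit ridge in (1) works for every design.

## 6 Discussion

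**Scope of the guarantees.** Theorem 5.5 covers all $\beta$ and $d$. Theorem 5.4 leaves open the case of arbitrary designs with $\beta\ge d/2$ and $m\delta^2<\log^2(1/\delta)$, where the whole error of $f_0$ is at most $1/m$ up to logarithms. Theorem 5.6 has a logarithmic gap. The lower bounds on safe improvement use safety against nonsmooth residuals.

**Size of the gain.** Below $\delta_c(n)$, the gain is a vanishing fraction of $\delta^2$, as Theorem 5.3 requires. The correction in Theorem 5.6 is local, and we claim only that its gain is positive.

**Limitations.** The procedures use $(\beta,L,B,\sigma)$, and the constants are not optimized. We report no experiments.

## 7 Conclusion

A black box can be safely improved long before its residual can be learned. One quantity, $G_{n,m}(\delta)$, gives the second-order minimax risk, the threshold for safe improvement, and the label complexity with chosen labels. All three depend on the supply of unlabeled inputs.

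## A Technical Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\mathcal Q_j$ for the partition of $[0,1]^d$ into cubes of side $2^{-j}$.

### A.1 Tools for the upper bounds

**Lemma A.1 (Features at accuracy $\delta$).** Let $U\in\mathcal Q_{j_0}$ and $T=2^{j_0d}$. There is a feature map $\phi$ on $U$, with $|\phi|\le1$ and $\dim\phi\le C(1+K/T)$, such that every $r\in\mathcal H$ has a vector $w$ with
$$\sup_U|w^\top\phi-r|\le\delta/4,\qquad |w|^2\le C\big(\log^2(1/\delta)+K\delta^2/T\big).$$

*Proof.* On each cube of $\mathcal Q_j$, let $r_j$ be the Taylor polynomial of $r$ of degree $\lceil\beta\rceil-1$ at the center. Then $\sup|r-r_j|\le C_02^{-j\beta}$. Let $J\ge j_0$ be minimal with $C_02^{-J\beta}\le\delta/4$. Either $J=j_0$, or $2^{-J\beta}\asymp\delta$ and $2^{Jd}\asymp K$.

For $Q\in\mathcal Q_j$ with center $x_Q$, consider the monomials $\mathbf 1_Q(x)(2^j(x-x_Q))^\nu$ of degree at most $\lceil\beta\rceil-1$. Each is bounded by 1. Let $p$ be their number per cube. Write
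$$r_J=r_{j_0}+\sum_{j_0<j\le J}(r_j-r_{j-1}).$$
By equivalence of norms on polynomials, the monomial coefficients are $O(1)$ for the first term and $O(2^{-j\beta})$ for the term of level $j$. On $U$, the coefficient vector of level $j$ therefore has norm at most $C\omega_j$, where
$$\omega_{j_0}=1,\qquad \omega_j=2^{-j\beta}2^{(j-j_0)d/2}\quad(j>j_0).$$

Put $\Omega=\sum_j\omega_j$. Let $\phi$ list the monomials of levels $j_0,\dots,J$ inside $U$, with those of level $j$ multiplied by $\sqrt{\omega_j/(p\Omega)}$. Then $|\phi|\le1$, and $r_J=w^\top\phi$ with
$$|w|^2\le C\sum_j\omega_j^2\,\Omega/\omega_j=C\Omega^2.$$
If $\beta\ge d/2$, every $\omega_j\le1$, so $\Omega\le C\log(1/\delta)$. If $\beta<d/2$, summing the geometric series gives $\Omega\le1+C\delta\sqrt{K/T}$. Finally, $\dim\phi\le C2^{(J-j_0)d}$. ∎

Given features $\phi$ and a positive definite matrix $W$, put
$$\Sigma=\mathbb E\,\phi\phi^\top,\qquad\mu=\mathbb E\,r\phi,\qquad s=\mu^\top W\mu,\qquad b=\mu^\top W\Sigma W\mu.$$
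Thus $s=\langle\phi^\top W\mu,r\rangle$ and $b=\|\phi^\top W\mu\|^2$, so that $0\le s\le\sqrt b\,\|r\|$.

**Lemma A.2 (Preconditioner).** If $|\phi|\le1$ and $W$ is as in (1), then
$$\mathbb Eb\le16\|r\|^2,\qquad\mathbb E\operatorname{tr}(W\Sigma W\Sigma)\le8\min\{q,\dim\phi\}.$$
If also $\|r\|>0$ and $\|w^\top\phi-r\|\le\|r\|/2$, then
$$\mathbb E[1/s]\le\big(4|w|^2/q+9\|r\|^2\big)/\|r\|^4.$$

*Proof.* The first part follows Mourtada and Rosasco (2022). Let $A=W/q$. Let $\phi_0$ be the feature vector of one more independent input, and put $A_+=(A^{-1}+\phi_0\phi_0^\top)^{-1}$. The Sherman–Morrison formula gives $A\phi_0=(1+\phi_0^\top A\phi_0)A_+\phi_0$, and the scalar factor lies in $[1,2]$. By exchangeability of the $q+1$ inputs,
$$\mathbb E[A\Sigma A]\preceq4\,\mathbb E[A_+\phi_0\phi_0^\top A_+]=\frac4{q+1}\mathbb E[A_+(A_+^{-1}-I)A_+]\preceq\frac4q\,\mathbb EA .$$
That is, $\mathbb E[W\Sigma W]\preceq4\,\mathbb EW$. Hence $\mathbb Eb\le4\,\mathbb Es\le4\|r\|\sqrt{\mathbb Eb}$, which gives the first bound.

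Exchangeability also gives $\mathbb E\,\phi_0^\top A_+\phi_0\le\dim\phi/(q+1)$. Therefore
$$\mathbb E\operatorname{tr}(W\Sigma W\Sigma)\le4q\,\mathbb E\,\phi_0^\top A\phi_0\le4\min\{q,2\dim\phi\}.$$

For the last claim, $\mu^\top w=\langle w^\top\phi,r\rangle\ge\|r\|^2/2$. Cauchy–Schwarz gives $1/s\le4w^\top W^{-1}w/\|r\|^4$. Finally,
$$\mathbb E\,w^\top W^{-1}w=|w|^2/q+\|w^\top\phi\|^2\le|w|^2/q+\tfrac94\|r\|^2.\qquad∎$$

**Lemma A.3 (One step).** Let $|r|\le B$, and let $W$ be independent of the training and validation blocks. Let $\theta,D>0$, $\kappa\in(0,1]$ and $C_*\ge1$, and assume
$$\mathbb Eb\le C_*\|r\|^2,\qquad\mathbb E\operatorname{tr}(W\Sigma W\Sigma)\le C_*D,\qquad\mathbb E[1/s]\le\frac{C_*}{\kappa\|r\|^2}\ \text{ if }\|r\|\ge\theta. \tag{M}$$
Put $\gamma=1/80$. Define $t$ by (2) with $c_0=\gamma^2/(2C_*^2(1+V))$, and let $\Gamma=\kappa^2\min\{\theta^2,k\theta^4/D\}$. The following hold with constants depending only on $C_*$ and $V$.

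**(a)** If $\|r\|\ge\theta$, then $\mathbb E\Delta(g_\theta)\ge c\Gamma$. If $\|r\|<\theta$, then $\mathbb E\Delta(g_\theta)\ge-\theta^2$.

**(b)** If $\|r\|\ge\theta$ and $k\Gamma\ge C$, then $\hat\Delta(g_\theta)\ge c\Gamma$ with probability at least $0.95$.

*Proof.* Clipping does not decrease $\Delta$ and does not increase the norm. Since $\operatorname{Cov}(\hat\mu)\preceq V\Sigma/k$,
$$\mathbb E[\langle u,r\rangle\mid W]=s,\qquad\mathbb E(\langle u,r\rangle-s)^2\le\frac{C_*V\|r\|^2}k,\qquad\mathbb E\|u\|^2\le C_*\Big(\|r\|^2+\frac{VD}k\Big).$$
The choice of $t$ then gives
$$t\,\mathbb E\|u\|^2\le\frac{\gamma^2\kappa}{2C_*}\max\{\|r\|^2,\theta^2\},\qquad t\kappa\theta^2=c_0\Gamma. \tag{3}$$

(a) We have $\mathbb E\Delta(tu)=2t\,\mathbb Es-t^2\mathbb E\|u\|^2$. If $\|r\|\ge\theta$, Jensen's inequality gives $\mathbb Es\ge\kappa\|r\|^2/C_*$, and (3) proves the claim. Otherwise use $s\ge0$, $t\le1$ and (3).

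(b) Put $s_0=\gamma\kappa\|r\|^2/C_*$. By Markov's inequality, with probability at least $1-3\gamma$,
$$s\ge s_0,\qquad(\langle u,r\rangle-s)^2\le\frac{C_*V\|r\|^2}{\gamma k},\qquad t\|u\|^2\le s_0/2 .$$
Since $k\kappa^2\|r\|^2\ge k\Gamma\ge C$, the middle bound is at most $s_0^2/4$. On this event $\langle u,r\rangle\ge s_0/2\ge t\|u\|^2$, so
$$\Delta(g_\theta)\ge t\langle u,r\rangle\ge\max\{\|g_\theta\|^2,\ c\Gamma\}.$$
Given $g_\theta$, the statistic $\hat\Delta(g_\theta)$ has mean $\Delta(g_\theta)$ and variance at most $9V\|g_\theta\|^2/k\le9V\Delta(g_\theta)/k$. By Chebyshev's inequality, it falls below $\Delta(g_\theta)/2$ with probability at most $36V/(ck\Gamma)\le\gamma$. ∎

**Lemma A.4 (Verifying (M)).** Let $r\in\mathcal H$ and $\theta\le\delta_0$.

**(a)** If $\beta<d/2$ or $m\theta^2\gtrsim\log^2(1/\theta)$, the estimator of Section 4.1 satisfies (M) with a constant $C_*$, and $\Gamma\asymp G_{n,m}(\theta)$.

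**(b)** For regular designs, take $J$ from Lemma A.1 at accuracy $\theta$, with $j_0=0$. Let $\phi$ be a Lebesgue-orthonormal basis of the piecewise polynomials of degree at most $\lceil\beta\rceil-1$ on $\mathcal Q_J$. Take $W=I$, $\kappa=1$ and $D=K(\theta)$. Then (M) holds, and $\Gamma\asymp G_{n,\infty}(\theta)$.

*Proof.* (a) If $\beta<d/2$, then $\log^2(1/\theta)\le CK(\theta)\theta^2$. In either case, Lemma A.1 with $T=1$ and $q\ge m/3$ gives $|w|^2/q\le C\theta^2/\kappa$. Lemma A.2 now gives (M). The order of $\Gamma$ follows from the identity
$$G_{n,m}(\delta)=\min\{1,m/K\}^2\,\min\Big\{\delta^2,\frac{n\delta^4}{\min\{m,K\}}\Big\}\qquad(n\le m,\ \delta\le1), \tag{4}$$
which is checked separately for $m\ge K$ and $m<K$.

(b) Here $\Sigma\preceq\bar pI$. Thus $\operatorname{tr}\Sigma^2\le CK(\theta)$ and $b\le\bar ps\le\bar p\sqrt b\,\|r\|$. Suppose $\|r\|\ge\theta$, and write $r_J=w^\top\phi$. Then $\mu^\top w\ge\|r\|^2/2$ and $|w|^2\le9\|r\|^2/(4\underline p)$. Hence $s=|\mu|^2\ge\underline p\|r\|^2/9$. ∎

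**Lemma A.5 (Confidence bound).** If $|r|\le B$, $|g|\le B$, and $g$ is independent of the validation block, then
$$\Pr\big(\Delta(g/2)<\mathrm{LCB}_\ell(g)\big)\le e^{-\ell}.$$

*Proof.* Put $\eta=1/(36V)$ and $y=\eta(2gr-\frac34g^2)$. Then $|y|\le3B\eta|g|\le1$ and $y^2\le\eta g^2/4$. Therefore
$$\mathbb E\big[e^{\eta(2gZ-g^2)}\mid X\big]=e^{\eta(2gr-g^2)+2\eta^2\sigma^2g^2}\le e^y\le1+y+y^2\le1+\eta(2gr-g^2/2).$$
The right side has mean $1+2\eta\Delta(g/2)$. Hence $\mathbb E\exp\{\eta k(\hat\Delta(g)-2\Delta(g/2))\}\le1$. Apply Markov's inequality. ∎

### A.2 Tools for the lower bounds

**Bumps.** Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that is supported inside $(0,1)^d$ and equals 1 on $[1/4,3/4]^d$. Cut $[0,1]^d$ into $N$ equal cubic *cells*, and let $\psi_j$ be $\psi$ rescaled to cell $j$. The image of $[1/4,3/4]^d$ is the *core* of the cell.

The Hölder norm of a signed sum of these bumps is $O(N^{\beta/d})$. We may therefore fix $N\asymp K$ such that
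$$a\sum_j\xi_j\psi_j\in\mathcal H\quad\text{for all }\xi_j\in\{-1,0,1\}\text{ and }0\le a\le\delta\max\{7,\ 1/\|\psi\|_{L_2(dx)}\}.$$
Write $v=a^2/\sigma^2$. For small $\delta_0$, we have $v\le1$ and $N\ge80$.

**Estimating a sign.** Let $\xi$ be a fair sign, and let $S\mid\xi\sim\mathcal N(\xi z,z)$. Then $\mathbb E[\xi\mid S]=\tanh S$. Since $\tanh$ is odd and 1-Lipschitz,
$$\mathbb E\tanh^2S=\mathbb E[\xi\tanh S]=\mathbb E\tanh\big(z+\mathcal N(0,z)\big)\le z. \tag{5}$$

The next lemma uses a standard device of distribution-free inference (compare Barber, 2020).

**Lemma A.6 (Scrambled labels).** Let $P$ have a density, and let $A:[0,1]^d\to[0,B]$ be measurable. Run an $\alpha$-safe procedure on the *scrambled* labels $Z_i=\zeta_iA(X_i)+\varepsilon_i$, where the $\zeta_i$ are independent fair signs. Then $\Pr(\|\hat g\|>0)\le\alpha$. This also holds when the procedure chooses its labels.

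*Proof.* Give each $Q\in\mathcal Q_j$ the sign $\zeta_i$ of the first input it contains, or a fresh fair sign if it contains none. These signs $\zeta_Q$ are i.i.d. and independent of the inputs and the noise. Put $r^{(j)}=A\sum_Q\zeta_Q\mathbf 1_Q$ and $\pi_j=\max_QP(Q)$, so that $\pi_j\to0$.

With probability tending to 1, the $m$ inputs lie in distinct cubes. The data then coincide with data generated from $r^{(j)}$.

Condition on the data and on $\hat g$. The occupied cubes contribute at most $B\|\hat g\|\sqrt{m\pi_j}$ in absolute value to $\langle\hat g,r^{(j)}\rangle$. The other cubes contribute a centered sum with variance at most $B^2\|\hat g\|^2\pi_j$. So the gain against $r^{(j)}$ tends to $-\|\hat g\|^2$ in probability. Safety holds for every realization of $r^{(j)}$, and letting $j\to\infty$ proves the claim. ∎

**Testing inequality.** Data processing gives $\mathbb P(E)\log(1/\mathbb Q(E))\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2$. For $\alpha\le1/20$, it follows that
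$$\mathbb Q(E)\le\alpha\ \text{ and }\ \mathrm{KL}(\mathbb P\|\mathbb Q)\le0.01\log(1/\alpha)\quad\Longrightarrow\quad\mathbb P(E)\le1/4. \tag{6}$$

**The two cases.** If $N<4m$, then $G_{n,m}\asymp G_{n,\infty}$. If $N\ge4m$, then $G_{n,m}\asymp nm\delta^4/K^2$. We write $m_j$ and $n_j$ for the numbers of inputs and labels in cell $j$.

## B Detailed Theoretical Analysis

### B.1 Proof of Theorem 5.3

Both priors below have $\|r\|=\delta$ exactly. It therefore suffices to bound the average gain of an arbitrary procedure.

**Step 1: Uniform design.** Let $P$ be uniform and $a=\delta/\|\psi\|_{L_2(dx)}$. Let $r=a\sum_j\xi_j\psi_j$, with independent fair signs. The posterior mean of $\xi_j$ is $\tanh S_j$, where
$$S_j=a\sigma^{-2}\sum_{i\le n}\psi_j(X_i)Z_i.$$
The posterior mean of $r$ maximizes the average gain. Applying (5) conditionally on the inputs,
$$\mathbb E\Delta(\hat g)\le\sum_j\frac{\delta^2}N\,\mathbb E\tanh^2S_j\le\frac{n\delta^4}{\sigma^2N}.$$
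Also $\Delta\le\delta^2$. This proves the regular case and the case $N<4m$.

**Step 2: Heavy and light cells.** Let $N\ge4m$ and $a=\sqrt2\,\delta$. Choose $2m$ *heavy* cells uniformly at random. Each has mass $p_H=1/(4m)$ and residual zero. Every other cell is *light*, with mass $p_L=1/(2(N-2m))$ and residual $a\xi_j\psi_j$. Within each cell, $P$ is uniform on the core. Put
$$\rho=p_H/p_L=(N-2m)/(2m)\ge1.$$

Let $p_j$ be the mass of cell $j$. Let $\bar r_j$ and $\bar g_j$ be the averages of $r$ and $\hat g$ on its core. Then $\Delta(\hat g)\le\sum_jp_j(2\bar g_j\bar r_j-\bar g_j^2)$.

Let $\mathcal G_j$ be generated by the data, the procedure's randomness, and the types of all occupied cells other than $j$. Maximizing over $\bar g_j$ conditionally on $\mathcal G_j$ gives
$$\mathbb E\Delta(\hat g)\le\sum_j\mathbb E\,\frac{\mathbb E[p_j\bar r_j\mid\mathcal G_j]^2}{\mathbb E[p_j\mid\mathcal G_j]}\le\sum_j\mathbb E\,\frac{(\pi_jp_La\tanh S_j)^2}{(1-\pi_j)p_H}, \tag{7}$$
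where $\pi_j=\Pr(j\text{ is light}\mid\mathcal G_j)$. Cells with no label contribute zero.

**Step 3: Posterior odds.** Suppose $n_j\ge1$. The labels of a light cell have likelihood ratio $\mathcal L_j=e^{-n_jv/2}\cosh S_j$ against pure noise. Suppose that $h$ other occupied cells are heavy and that $N_0$ cells are empty. Then $h<m$, $N_0\ge3m$ and $N_0+h+1\le N$. Counting the placements of the remaining heavy cells,
$$\frac{\pi_j}{1-\pi_j}=\frac{\mathcal L_j}{\rho^{m_j}}\cdot\frac{\binom{N_0}{2m-h}}{\binom{N_0}{2m-h-1}}=\frac{\mathcal L_j}{\rho^{m_j}}\cdot\frac{N_0-2m+h+1}{2m-h}\le\frac{\mathcal L_j}\rho\cdot\frac{N-2m}m=2\mathcal L_j .$$
So term $j$ on the right of (7) is at most
$$\frac{2p_La^2}\rho\,\mathbb E\big[\mathbf 1\{j\text{ light}\}\,\mathcal L_j\tanh^2S_j\big].$$

**Step 4: Summation.** Let $\mathbb E_0$ denote expectation under pure noise, where $S_j\sim\mathcal N(0,n_jv)$. Given $n_j$ and that $j$ is light, the mean of $\mathcal L_j\tanh^2S_j$ is
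$$\mathbb E_0[\mathcal L_j^2\tanh^2S_j]=e^{-n_jv}\,\mathbb E_0\sinh^2S_j=\sinh(n_jv)\le e^{n_jv}-1.$$
For a light cell, $n_j\sim\mathrm{Bin}(n,p_L)$ with $np_L\le1$. The last expression then has mean at most $Cnp_Lv$. Since $\sum_jp_L\Pr(j\text{ light})=1/2$,
$$\mathbb E\Delta(\hat g)\le Ca^2np_Lv/\rho\le Cnm\delta^4/K^2.\qquad∎$$

### B.2 Proof of Theorem 5.4

Output $g_\theta$ with $\theta=\delta/2$, and apply Lemmas A.4 and A.3(a). If $\delta/2\le\|r\|\le\delta$, the risk is at most $\delta^2-cG_{n,m}(\delta)$. If $\|r\|<\delta/2$, it is at most $\|r\|^2+\theta^2\le\delta^2/2$, which suffices because $G_{n,m}(\delta)\le\delta^2$. The regular case is the same with $G_{n,\infty}$. ∎

### B.3 Proof of Theorem 5.5

**Step 1: Part (a).** By Lemma A.5 and $\sum_ie^{-\ell_i}\le\alpha$, with probability at least $1-\alpha$ every score is a lower bound on the corresponding $\Delta(g_{\theta_i}/2)$. This proves safety.

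Suppose $nG_{n,m}(\delta)\ge C_1\log(1/\alpha)$, and choose $i$ with $\theta_i\le\delta<2\theta_i$. Then $G_{n,m}(\theta_i)\asymp G_{n,m}(\delta)$, and
$$nG_{n,m}(\theta_i)\ge4^iC_1\log(1/\alpha)\ge C_1\ell_i/2 .$$
In particular $nG_{n,m}(\theta_i)\ge1$. This gives $m\theta_i^2\ge\sqrt{K(\theta_i)}\gtrsim\log^2(1/\theta_i)$, so Lemma A.4 applies for every $\beta$.

For large $C_1$, Lemma A.3(b) shows that score $i$ is at least $cG_{n,m}(\delta)$ with probability at least $0.95$. The output therefore has at least this gain with probability at least $0.95-\alpha\ge0.9$. The regular case is the same.

**Step 2: Part (b), uniform design.** Let $\mathbb P$ be the law of the data under the prior in Step 1 of Appendix B.1. Let $\mathbb Q$ be the scrambled law with $A=a\sum_j\psi_j$.

Condition on the inputs, and put $\tau_i=\tanh(A(X_i)Z_i/\sigma^2)$. Under $\mathbb Q$, the $\tau_i$ are independent and centered, and $z_i=\mathbb E_{\mathbb Q}\tau_i^2\le v$ by (5). The labels of cell $j$ have likelihood ratio $\mathbb E_\xi\prod_i(1+\xi\tau_i)$. Its second moment under $\mathbb Q$ is
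$$\frac12\Big[\prod_i(1+z_i)+\prod_i(1-z_i)\Big]\le\sum_h\binom{n_j}{2h}v^{2h}\le\exp\min\Big\{n_jv,\ \binom{n_j}2v^2\Big\}.$$
Here we used $\binom{n_j}{2h}\le\binom{n_j}2^h/h!$. The KL divergence is at most the logarithm of this moment. Summing over cells and averaging over inputs,
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\min\{nv,\ n^2v^2/N\}\le CnG_{n,\infty}(\delta).$$
Apply Lemma A.6 and (6) to the event $\{\|\hat g\|>0\}$. This settles the regular case and the case $N<4m$.

**Step 3: A Poisson experiment for $N\ge4m$.** Put $\rho=N/m\ge4$ and $a=7\delta$. Make each cell heavy with probability $1/\rho$, independently. Heavy cells have weight $\rho$ and residual zero. Light cells have weight 1 and residual $a\xi_j\psi_j$. The design is uniform on each core, with masses proportional to the weights. Let $\Omega\ge N$ be the total weight.

The number of heavy cells has mean $m\le N/4$. It exceeds $20m$ with probability at most $1/20$, and it exceeds $N/2$ with probability at most $4/N\le1/20$. So with probability at least $0.9$, we have $\|r\|^2\ge a^2/42\ge\delta^2$.

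Draw $\mathrm{Poi}(10n\Omega/N)$ labeled inputs and $\mathrm{Poi}(10m\Omega/N)$ unlabeled inputs. Given the types, there are at least $n$ and $m$ of these, respectively, with probability at least $3/4$. In that case, run the procedure on the first $n$ labeled and the first $m-n$ unlabeled inputs.

Let $E$ be the event that the procedure is run and $\|\hat g\|>0$. All these designs have the same null sets, so $E$ can be decided without knowing the types. Let $\mathbb P$ be the law of this experiment. Let $\mathbb Q$ be the law with labels scrambled using $A=a\sum_{j\text{ light}}\psi_j$. Lemma A.6 gives $\mathbb Q(E)\le\alpha$.

If the conclusion of (b) failed, we would have $\mathbb P(E)\ge0.9\cdot\frac34\cdot\frac12>\frac14$. By (6), it remains to show that $\mathrm{KL}(\mathbb P\|\mathbb Q)\le CnG_{n,m}(\delta)$.

**Step 4: The divergence.** The inputs have the same law under $\mathbb P$ and $\mathbb Q$. Given the inputs, the cells are independent. The conditional probability $\pi_j$ that cell $j$ is light satisfies
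$$\frac{\pi_j}{1-\pi_j}=(\rho-1)\,e^{10(n+m)(\rho-1)/N}\rho^{-m_j}\le e^{20}\rho^{1-m_j}. \tag{8}$$

Against pure noise, the labels of cell $j$ have density $1-\pi_j+\pi_j\mathcal L$ under $\mathbb P$, and $1-\pi_j+\pi_j\mathcal L'$ under $\mathbb Q$. Here $\mathcal L$ corresponds to one shared sign and $\mathcal L'$ to independent signs. Gaussian integration gives
$$\mathbb E_0\mathcal L^2=\cosh(n_jv),\qquad\mathbb E_0\mathcal L\mathcal L'=\mathbb E_0\mathcal L'^2=\cosh^{n_j}v.$$
Bounding KL by $\chi^2$, cell $j$ contributes at most
$$\frac{\pi_j^2}{1-\pi_j}\big(\cosh(n_jv)-\cosh^{n_j}v\big)\le\frac{\pi_j^2}{1-\pi_j}\,v^2n_j^2e^{n_j}\,\mathbf 1\{n_j\ge2\}. \tag{9}$$

When $n_j\ge2$, the odds in (8) are at most $e^{20}/\rho$. In expectation, the remaining factor $\pi_j$ may be replaced by $\mathbf 1\{j\text{ light}\}$. A light cell has $n_j\sim\mathrm{Poi}(10n/N)$, with $10n/N\le5/2$. So (9) has mean at most $Cv^2(n/N)^2/\rho$. Summing over the cells,
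$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le Cn^2m\delta^4/K^2\le CnG_{n,m}(\delta).\qquad∎$$

### B.4 Proof of Theorem 5.6

Write $\Lambda=\log(1/\delta)$.

**Step 1: The procedure.** Let $M=\lceil C_2\Lambda^2n^\star\rceil$, so that $M\delta^2\ge C_2\Lambda^2$. Split the pool into two halves of size $m'=\lfloor m/2\rfloor$. The hypothesis of (a) ensures $m'\ge M$. Let $T=2^{j_0d}$ be maximal subject to $TM\le m'$, so that $TM\asymp m$.

For each *level* $x\in\{\frac14,\frac12,1,2,\dots\}$ with $x\le B^2/\delta^2$, run $\lceil C_3x\Lambda\rceil$ trials of the following form.

1. Pick $U\in\mathcal Q_{j_0}$. With probability $1/2$, pick it uniformly. Otherwise take the cube containing a fresh input from the first half.
2. Keep the first $M$ second-half inputs that lie in $U$, or all of them if there are fewer. Let $m_U$ be the number kept.
3. Put $k=\lfloor m_U/(12x)\rfloor$ and $q=m_U-2k\ge m_U/3$. Abandon the trial if $k=0$.
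4. Uncover $2k$ labels. Compute $g_\theta$ on $U$ by (1) and (2), using the features of Lemma A.1 at accuracy $\delta$ and
$$\theta^2=\frac{xM\delta^2}{2m_U},\qquad\kappa=\min\Big\{1,\frac mK\Big\},\qquad D=1+\frac{\min\{m,K\}}T.$$

There are $O(\Lambda\delta^{-2})$ trials, so the first half supplies enough inputs when $C_2$ is large. Put $\ell=\log(\#\text{trials}/\alpha)=O(\Lambda)$. Output the correction $\mathbf 1_Ug_\theta/2$ from the first trial with $\mathrm{LCB}_\ell(g_\theta)>0$, or zero if there is none.

A trial at level $x$ uses at most $M/(6x)$ labels, and there are $O(\Lambda)$ levels. The total is $O(M\Lambda^2)=O(n^\star\Lambda^4)$ labels.

**Step 2: Safety.** Condition on the chosen cubes and on the cube containing each second-half input. The inputs of a trial are then i.i.d. from $P(\cdot\mid U)$. The gain of a correction supported in $U$ is $P(U)$ times its gain under $P(\cdot\mid U)$. By Lemma A.5 and a union bound, with probability at least $1-\alpha$, every trial with a positive score has a positive gain.

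**Step 3: Finding a good cube.** Suppose $r\in\mathcal H$ and $\|r\|\ge\delta$. Put
$$p_U^+=\max\{P(U),1/T\},\qquad x_U=\frac{\int_Ur^2\,dP}{\delta^2p_U^+}\le\frac{B^2}{\delta^2}.$$
Then $\sum_Up_U^+\le2$ and $\sum_Up_U^+x_U\ge1$. Cubes with $x_U<1/4$ contribute at most $1/2$ to the second sum. Hence some level $x$ satisfies
$$\sum_{U:\,x_U\ge x}p_U^+\ge\frac c{x\Lambda}.$$
Each trial picks $U$ with probability at least $p_U^+/2$. For large $C_3$, with probability at least $0.99$, some trial at level $x$ picks a cube with $x_U\ge x$. Consider the first such trial.

Put $y=p_U^+/P(U)\ge1$, and let $\|\cdot\|_U$ be the norm under $P(\cdot\mid U)$. Then
$$\delta^2/4\le xy\delta^2\le\|r\|_U^2\le B^2.$$
The expected number of second-half inputs in $U$ is at least $MTP(U)\ge M/y\ge C_2/(4B^2)$. For large $C_2$, Chebyshev's inequality gives $m_U\ge M/(2y)$ with probability at least $0.99$. On this event $\theta\le\|r\|_U$.

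**Step 4: The good trial succeeds.** We check (M) under $P(\cdot\mid U)$. The approximation error in Lemma A.1 is at most $\delta/4\le\|r\|_U/2$. Since $q\theta^2\ge M\delta^2/24$,
$$\frac{|w|^2}{q\theta^2}\le C\,\frac{\Lambda^2+K\delta^2/T}{M\delta^2}\le C\Big(1+\frac Km\Big)\le\frac C\kappa .$$
Also $\min\{q,\dim\phi\}\le\min\{m/T,\ C(1+K/T)\}\le CD$. Lemma A.2 gives (M), with a constant $C_*$ that does not depend on $C_2$.

Next, $m_U/(12x)=M\delta^2/(24\theta^2)\ge1$ for large $C_2$, because $\theta\le B$. So $k\theta^2\ge M\delta^2/48$. Using $M\delta^2\ge1$, $TM\asymp m$ and (4),
$$k\Gamma=\kappa^2\min\Big\{k\theta^2,\frac{(k\theta^2)^2}D\Big\}\ge cM\kappa^2\min\Big\{\delta^2,\frac{m\delta^4}{\min\{m,K\}}\Big\}=\frac{cM}{n^\star}\ge cC_2\Lambda^2 .$$
Since $\ell=O(\Lambda)$, Lemma A.3(b) makes the score positive with probability at least $0.95$ when $C_2$ is large. Overall, $\Pr(\Delta(\hat g)>0)\ge0.93-\alpha\ge0.85$. This proves (a).

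**Step 5: Part (b) for $N<4m$.** Use $\mathbb P$ and $\mathbb Q$ from Step 2 of Appendix B.3, restricted to the uncovered labels. We may assume that exactly $n$ labels are uncovered. Condition on the pool and on the procedure's randomness.

Let $j_i$ be the cell of the $i$th uncovered label. Let $e_{j,i}$ be the posterior mean of $\xi_j$ after $i$ labels. Write $e=e_{j_i,i-1}$, and let $\tau$ be the statistic $\tanh(AZ/\sigma^2)$ of the $i$th label. This label has conditional likelihood ratio $1+e\tau$. By the chain rule,
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le v\,\mathbb E_{\mathbb P}\sum_{i\le n}e_{j_i,i-1}^2\le nv .$$

The label changes $e$ to $(e+\tau)/(1+e\tau)$ and leaves the other posterior means fixed. Under $\mathbb P$, this martingale increment has conditional variance
$$\mathbb E_{\mathbb Q}\frac{\tau^2(1-e^2)^2}{1+e\tau}\le2v .$$
Hence $\mathbb E_{\mathbb P}\sum_je_{j,n}^2\le2nv$. The index $j_i$ is predictable, and each $e_{j,\cdot}^2$ is a submartingale. Therefore
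$$\mathbb E_{\mathbb P}\sum_ie_{j_i,i-1}^2\le\mathbb E_{\mathbb P}\sum_ie_{j_i,n}^2\le2nv\max_jm_j .$$

Averaging over the pool, $\mathbb E\max_jm_j\le\log\sum_j\mathbb E\exp(m_j)\le\log N+2m/N$. Since $N<4m$, we obtain
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le Cn\min\{\delta^2,\ \Lambda m\delta^4/K\}\le Cn\Lambda/n^\star .$$
Lemma A.6 and (6) finish this case.

**Step 6: Part (b) for $N\ge4m$.** Use the experiment of Step 3 in Appendix B.3, with a single pool of $\mathrm{Poi}(10m\Omega/N)$ inputs. Run the procedure on the first $m$ of them when there are enough. The upper bound in (8) remains valid.

Reveal all $m_j$ labels of a cell when the procedure first requests one of them. This can only increase the divergence. At most $n$ cells are opened, and given the inputs, cells are independent under both laws. The chain rule, (8) and (9) give
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le Cn\sup_{h\ge2}\rho^{2-2h}v^2h^2\exp(h)\le\frac{Cnv^2}{\rho^2}\le\frac{Cnm^2\delta^4}{K^2}\le\frac{Cn}{n^\star},$$
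where we used $\rho\ge4$. The argument at the end of Step 3 in Appendix B.3 completes the proof. ∎
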